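# Selfish Anarchic Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In anarchic federated learning (AFL), workers decide for themselves whether and how much to compute. Existing theory takes these decisions as given and concludes that linear speedup survives. We ask what remains when workers decide in their own interest. Each of $M$ workers has a private cost per gradient, all use the same deployed model for $T$ rounds, and nobody is paid.

For smooth non-convex losses and i.i.d. data, we determine the smallest error that any server can guarantee at an equilibrium. Up to absolute constants and lower-order terms, it is $\sigma_L\sqrt{L/(ST)}$, where the speedup $S$ is an explicit function of the cost distribution. The speedup is linear if and only if costs are bounded. It is $M^{1-1/\alpha}$ for tail exponent $\alpha>2$, and $\sqrt M$ for $\alpha<2$ or when workers are offline with constant probability.

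With heterogeneous non-convex losses, every equilibrium can have an error floor, however negligible the costs. With strongly convex losses and costs of finite mean, a simple server converges in every equilibrium.

## 1. Introduction

A central promise of federated learning (FL) is *linear speedup*: $M$ workers turn an error of order $1/\sqrt T$ into one of order $1/\sqrt{MT}$. Yang et al. (2022) observed that most such guarantees need a server that can give orders. They introduced AFL, in which each worker controls its own participation and effort. They proved that arbitrary participation can leave an error $\Omega(\sigma_G^2)$, where $\sigma_G$ measures data heterogeneity. They recovered convergence and linear speedup under assumptions on the arrivals, such as uniformity.

Those assumptions describe behavior that free workers have no evident reason to adopt. A worker that computes spends battery and bandwidth, yet receives the same model as one that does not. The server cannot see these costs, so it cannot tell an unable worker from an unwilling one. Three questions follow. *1) How much work can any server obtain from self-interested workers? 2) What speedup does that work support? 3) Does self-interest remove the heterogeneity floor, or cause it?*

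Our main results are as follows.

- We bound the total work at every equilibrium of every server by an explicit index $S$, with $\sqrt{M/2}\le S\le 2M$. This gives the error lower bound $\Omega(\sigma_L\sqrt{L/(ST)})$. Every server also has an equilibrium with no speedup at all.
- We match the lower bound with two Selfish Federated Averaging (SFA) algorithms. SFA-P knows almost nothing about the loss and uses voluntary, binding pledges. SFA-F knows the prior over losses and leaves workers free to refuse any job. The main tool is a *self-financing* form of SGD. It produces two nearly stationary models whose difference in loss pays for all the work.
- For heterogeneous data, we separate non-convex from strongly convex local losses. The former force an error $\Omega(\min\{\sigma_G^2,L\Delta\}/M)$ at every equilibrium. The latter allow exact convergence at every equilibrium.

Section 2 reviews related work. Section 3 gives the model and the lower bound, and Section 4 the algorithms. Section 5 treats heterogeneous data, and Section 6 concludes. All proofs are in the appendix.

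## 2. Related Work

**1) FL with Given Participation:** Unavailable workers have been handled by stored updates (Gu et al., 2021), amplified updates (Wang & Ji, 2022) and compensation for missed rounds (Xiang et al., 2024). Tyurin (2024) and Maranjyan & Richtárik (2025) obtain optimal time complexities for arbitrary computation speeds. In these works, participation does not respond to what the algorithm offers.

**2) Incentives in FL:** Blum et al. (2021), Donahue & Kleinberg (2021) and Procaccia et al. (2025) study the inefficiency of equilibria in particular learning games. Closest to us, Karimireddy et al. (2022) show that giving everyone the best model leads to severe free riding. They restore contributions by giving worse models to workers who contribute less. Bornstein et al. (2024) use monetary penalties.

**3) Public Goods:** Private information is known to cause under-provision of public goods in large groups (Rob, 1989; Mailath & Postlewaite, 1990; Hellwig, 2003). The $\sqrt M$ scale and the variance bound on individual influence are classical (Fudenberg et al., 1998; Al-Najjar & Smorodinsky, 2000). Lemma 1 combines that bound with Myerson's (1981) incentive inequalities, and SFA-F uses Myerson's payment rule. Making provision depend on turnout is also an old idea (Palfrey & Rosenthal, 1984). Theorem 4 is an optimization analogue of the no-show paradox in voting (Moulin, 1988).

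**4) Key Differences from Related Works:** We allow every server algorithm, but only one deployed model and no money. Unlike a classical public project, non-convex training has a value and a cost that are discovered only as it runs. Withholding the result also spoils the accuracy we want. To our knowledge, matching equilibrium bounds for this setting are new. From optimization we borrow masked gradient oracles (Arjevani et al., 2023), geometric epoch lengths (Lei & Jordan, 2017) and validation by fresh batches (Ghadimi & Lan, 2013).

## 3. Selfish Anarchic Federated Learning

**1) Overview of Selfish AFL:** Worker $i$ has loss $f_i$. The server starts from $x_0$ and seeks a stationary point of $f=\frac1M\sum_i f_i$, where $M\ge2$. The *error* of its output $\hat x$ is $\mathbb E\|\nabla f(\hat x)\|^2$.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

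**Assumption 2 (Local and Global Variances).** Each gradient evaluation uses fresh randomness, is unbiased, and has variance at most $\sigma_L^2$. Also $\|\nabla f_i-\nabla f\|\le\sigma_G$ everywhere.

We call the data *i.i.d.* if all workers have the same loss and the same gradient oracle.

**Assumption 3 (Private Costs).** The costs $c_i\in[1,\infty]$ are i.i.d., independent of the losses and oracles, and satisfy $\mathbb P(c_i\le2)\ge1/2$.

Typical workers thus have comparable costs, while the expensive tail is arbitrary. Cost $\infty$ means that the worker is offline. We use $\infty\cdot0=0$ and $1/\infty=0$.

> **Algorithm 1: The Selfish AFL Framework.**
>
> The losses and oracles are drawn from a commonly known prior. Worker $i$ privately learns $c_i$.
>
> **At the Server:** Commit to a protocol. Exchange any messages and offer any jobs. Finally, deploy one model $\hat x$.
>
> **At Each Worker:** Accept or decline jobs so as to minimize $\mathbb E[Tf_i(\hat x)+c_in_i]$, where $n_i$ is the worker's total work.

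A job consists of gradient evaluations, which may be adaptive local steps and are returned truthfully. Each counts as one unit of work. A job may also contain padding, which counts as work and reveals nothing. Beyond the prior, jobs are the only source of information about the losses. A worker may give a binding pledge to accept future jobs, but it always has the option of never pledging or working.

Only the deployed model matters to a worker, as with a model shipped inside an application. The weight $T$ is the number of rounds for which that model is used. An *equilibrium* is a Bayes–Nash equilibrium: each worker's strategy is optimal for every value of its cost, given the others' strategies.

For comparison, a model can be worth up to $T\Delta$ to each worker. A server that could order $T\Delta$ gradients from everyone would reach the leading error $\sigma_L\sqrt{L/(MT)}$ by SGD. This is the linear speedup benchmark.

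**2) A Convergence Error Lower Bound for Selfish AFL:** Let $H=\lceil\log_2M\rceil$. Define the cost quantiles and the *speedup index* by

$$
q_k=\inf\{x\ge1:\mathbb P(c_i>x)\le2^{-k}\},\qquad S=\Big(M\sum_{k=1}^H\frac{2^k}{q_k^2}\Big)^{1/2}.
$$

Assumption 3 gives $\sqrt{M/2}\le S\le2M$.

**Lemma 1 (Total Work).** *Suppose the data are i.i.d. and $f$ always takes values in $[0,\Gamma]$. In every equilibrium of every server, $\mathbb E\sum_in_i\le3T\Gamma S$.*

**Theorem 1 (Lower Bound).** *Let $\sigma_L>0$ and $e(s)=\min\{L\Delta/2,\ \sigma_L\sqrt{L/(12sT)}\}$. For each statement below there is a prior on one-dimensional instances with i.i.d. data, satisfying Assumptions 1–2, under which it holds.*

*(a) Every equilibrium of every server has error at least $e(S)/4$.*

*(b) Every server has an equilibrium with error $e(1)/2$.*

**Remark 1.** Theorem 1 holds with or without pledges, and for servers that know the prior. Part (b) shows that no speedup can be guaranteed across all equilibria. We therefore ask for a server that admits a good equilibrium.

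## 4. The Selfish Federated Averaging (SFA) Algorithms

In this section the data are i.i.d. Both algorithms offer *tickets* $k=1,\dots,H$, where ticket $k$ is meant for workers with cost at most $q_k$. Its *score* and *weight* are

$$
a_k=\frac{2^k}{q_kS},\qquad \beta_k=\frac{2^kM}{q_k^2S^2}.
$$

The weights sum to one. For a set $A$ of tickets, $a(A)$ and $\beta(A)$ denote the totals. Weight determines a worker's load, and score raises the chance that the better of two models is deployed.

Let $g(z)=1/(1+e^{-z})$ and $G^2=\mathbb E\|\nabla f(x_0)\|^2\le2L\Delta$. Every SGD step in this section has step size $1/L$.

### 4.1 The SFA-P Algorithm for Workers Who Pledge

**1) The SFA-P Algorithm:** The obvious incentive is to deploy $x_0$ when turnout is low. This threat must sometimes be carried out, and $x_0$ may have a large gradient. SFA-P instead falls back on a lottery over checkpoints that is itself nearly stationary.

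Set

$$
B=\Big\lceil\sigma_L\sqrt{ST/L}+\log_2(2+ST\Delta)\Big\rceil,\qquad \epsilon^2=\frac{10^9LB}{ST}.
$$

We do not optimize constants. If $G^2<4\epsilon^2$, the server simply deploys $x_0$. Otherwise let

$$
J=\Big\lfloor\log_2\frac{G^2}{4\epsilon^2}\Big\rfloor,\qquad B_j=\lceil2^{-j}B\rceil,\qquad \tau_j=2^j\epsilon^2,
$$

$$
\mathcal K=\Big\{k:\beta_k\ge\frac1{2H}\Big\},\qquad \bar a=\sum_{k\in\mathcal K}a_k\,\mathbb P(c_i\le1200q_k).
$$

> **Algorithm 2: SFA-P.**
>
> **At Each Worker:** Choose $A_i\subseteq\mathcal K$, possibly empty, and pledge the resulting work.
>
> **At the Server:**
> 1. If every $A_i$ is empty, deploy $x_0$. Otherwise assign each gradient evaluation below independently to worker $i$ with probability proportional to $\beta(A_i)$.
> 2. Take one SGD step from $x_0$ with batch size $B$, reaching $z_{J+1}$.
> 3. For $j=J,\dots,0$, start from $z_{j+1}$ and run consecutive epochs $r=0,1,\dots$. In epoch $r$, take $K$ SGD steps with batch size $B_j$, where $K$ is geometric on $\{0,1,\dots\}$ with mean $2^r$. Then average $2^rB_j$ fresh gradients at the current point. If the average has squared norm at most $\tau_j$, call the point $z_j$ and end stage $j$.
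> 4. Let $X=z_0$. Let $Y=x_0$ with probability $2^{-J-1}$, let $Y=z_{j+1}$ with probability $\pi_j=2^{-j}B_j/(6B)$ for $0\le j<J$, and let $Y=X$ otherwise.
> 5. Deploy $X$ with probability $g\big(\sum_i(a(A_i)-\bar a)\big)$, and $Y$ otherwise.

Beyond the constants in Assumptions 1–2, the only thing SFA-P knows about the loss is the number $G^2$.

**2) Convergence Analysis of the SFA-P Algorithm:** The next lemma is a statement about optimization alone.

**Lemma 2 (Self-Financing SGD).** *Steps 2–4 use a finite expected number $N$ of gradients, and*

$$
\mathbb E\|\nabla f(X)\|^2\le3\epsilon^2,\qquad \mathbb E\|\nabla f(Y)\|^2\le10\epsilon^2,
$$

$$
\mathbb E[f(x_0)-f(Y)]\ge0,\qquad \mathbb E[f(Y)-f(X)]\ge\frac{\epsilon^2}{96LB}\,N.
$$

A long run must make much of its progress at small gradients. It therefore supplies a nearly stationary fallback whose loss is much higher. The harder the instance, the more the server has to offer.

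**Theorem 2.** *Suppose Assumptions 1–3 hold, the data are i.i.d., and $2^M\ge16M^2(1+T\Delta)$. For every prior, SFA-P has a symmetric equilibrium with*

$$
\mathbb E\|\nabla f(\hat x)\|^2\le11\epsilon^2=\mathcal O\Big(\sigma_L\sqrt{\frac L{ST}}+\frac{L\log(2+ST\Delta)}{ST}\Big).
$$

**Corollary 1 (Equilibrium Speedup).** *Fix $L,\Delta,\sigma_L,T>0$. For all large $M$, the smallest equilibrium error attainable on the worst prior with i.i.d. data is $\Theta(\sigma_L\sqrt{L/(ST)})$, with absolute constants. The speedup has the following orders.*

| Cost distribution | Order of $S$ |
|---|---|
| Bounded | $M$ |
| Exponential tail | $M/\log M$ |
| $\mathbb P(c_i>x)\asymp x^{-\alpha}$ with $\alpha>2$ | $M^{1-1/\alpha}$ |
| The same with $\alpha=2$ | $\sqrt{M\log M}$ |
| The same with $\alpha<2$ | $\sqrt M$ |
| Offline with probability $p\le1/2$, otherwise cost 1 | $\min\{M,\sqrt{M/p}\}$ |

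*For a fixed cost distribution, $S=\Theta(M)$ if costs are bounded, and $S=o(M)$ otherwise.*

The rate follows from Theorems 1(a) and 2. The first five rows follow by inserting $q_k\asymp1$, $k$ or $2^{k/\alpha}$ into the definition of $S$. In the last row, $q_k=1$ when $2^{-k}\ge p$, and $q_k=\infty$ otherwise. Unbounded costs have $q_k\to\infty$, which gives $S=o(M)$.

**Remark 2.** The last row separates the two settings of Yang et al. (2022). A small, reliable cross-silo system with $pM\le1$ keeps linear speedup. In a large cross-device system, the speedup grows only as $\sqrt M$.

### 4.2 The SFA-F Algorithm for Workers Free to Quit

**1) The SFA-F Algorithm:** A server that knows the prior needs no pledges. Let $\mathcal F_t$ be generated by the gradients received before step $t$, and put

$$
v_t=\mathbb E\big[\|\nabla f(x_t)\|^2\mid\mathcal F_t\big],\qquad \phi(v)=\frac{16000L}{ST}\Big(\frac{\sigma_L^2}{v^2}+\frac Mv\Big).
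$$

A worker at *level* $\ell\in\{1,\dots,H+1\}$ holds the tickets $k\ge\ell$. Its *truthful level* is the least $k$ with $c_i\le q_k<\infty$, or $H+1$ if there is none. In this subsection $\bar a$ denotes the mean score of a truthful worker.

> **Algorithm 3: SFA-F.**
>
> **At Each Worker:** Announce a level, with silence meaning $H+1$. Accept or decline each later job.
>
> **At the Server:**
> 1. If fewer than $m=\lceil M/4\rceil$ workers announce level 1, deploy $x_0$. Otherwise choose $m$ of them as a committee.
> 2. For $t=0,1,\dots$, stop if $\phi(v_t)\ge1/4$. Otherwise offer each worker at level $\ell$ a job of size $n_t(\ell)$, given in (5) below. The committee shares $\lfloor2\sigma_L^2/v_t\rfloor+1$ gradient evaluations at $x_t$ evenly, and all other work is padding. Stop if any job is declined. Otherwise take the SGD step.
> 3. With probability $g(\text{total score}-M\bar a)$, deploy the last iterate. Otherwise draw $U$ uniformly from $[0,1]$ and deploy the first iterate with $\phi(v_t)\ge U$, or the last iterate if there is none.

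**2) Convergence Analysis of the SFA-F Algorithm:**

**Theorem 3.** *Suppose Assumptions 1–3 hold, the data are i.i.d., and $M\ge40$. Announcing truthfully and accepting every job is an equilibrium of SFA-F, with error*

$$
\mathcal O\Big(\sigma_L\sqrt{\frac L{ST}}+\frac{LM\log(2+T\Delta)}{ST}+L\Delta e^{-M/10}\Big).
$$

**Remark 3.** The first term again matches Theorem 1(a). The freedom to quit therefore affects only the remaining terms.

## 5. Heterogeneous Data

The lower bound of Yang et al. (2022) uses two workers, one of whom never participates. Similar withholding can be a worker's own choice, whatever the server does.

**Theorem 4 (Non-Convex Local Losses).** *For every $M\ge2$ and every integer $n$, there is a prior satisfying Assumptions 1–2, with exact gradients and convex $f$, that has the following property. For every $T$, every cost distribution, and every server limited to $n$ gradient evaluations, every equilibrium has error*

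$$
\Omega\big(\min\{\sigma_G^2,L\Delta\}/M\big).
$$

The dimension grows with $n$, but the bound does not depend on $n$ or $T$. In the construction, a worker's gradients lead the server to an optimum that is bad for that worker and that nobody else can locate.

**Theorem 5 (Strongly Convex Local Losses).** *Suppose each $f_i$ is $L$-smooth and $\mu$-strongly convex with $f_i(x_0)-\min f_i\le\Delta$, and $\mathbb Ec_i<\infty$. Let each worker choose whether to pledge $n$ gradients. Let the server run $n$ steps of SGD with diminishing step sizes on the average loss of those who pledge, or deploy $x_0$ if nobody does. An equilibrium exists, and every equilibrium satisfies*

$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{12LM^2\nu}{n}+\frac{4LMn\,\mathbb Ec_i}{T},
$$

*where $\nu$ depends only on $L,\mu,\sigma_L,\Delta$.*

**Remark 4.** With $n=\lceil\sqrt T\rceil$ and fixed $M$, the error is $\mathcal O(1/\sqrt T)$, with no dependence on $\sigma_G$. A worker stays away only if the model is already nearly stationary for its own loss, so its absence causes little bias.

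## 6. Conclusions

When anarchic workers act in their own interest, the speedup for i.i.d. data is the index $S$. It is set by the tail of the cost distribution, and self-financing SGD attains it. With heterogeneous data, convergence itself depends on the shape of the local losses.

Our tight rate covers only i.i.d. data, and we do not claim that Theorems 4 and 5 are tight in $M$. We do not know whether one algorithm can avoid both pledges and knowledge of the prior. Our model also excludes falsified gradients and private use of intermediate models.

# Appendix

## A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Fix worker $i$ and write

$$
y(c)=1-\mathbb E[f(\hat x)\mid c_i=c]/\Gamma,\qquad n(c)=\mathbb E[n_i\mid c_i=c].
$$

A worker with cost $c$ can imitate one with cost $c'$, or do nothing. Since costs are independent, the equilibrium conditions give

$$
n(c)-n(c')\le\frac{T\Gamma}{c}\big(y(c)-y(c')\big),\qquad n(c)\le\frac{T\Gamma}c. \tag{1}
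$$

Both hold for $c=\infty$, where $n(c)=0$. Adding the first inequality to its version with $c$ and $c'$ exchanged shows that $y$ is non-increasing.

Let $s_i^2=\operatorname{Var}y(c_i)$. The quantiles satisfy $\mathbb P(c_i>q_k)\le2^{-k}\le\mathbb P(c_i\ge q_k)$, so $y(q_1)$ is a median of $y(c_i)$. By (1) and $c_i\ge1$,

$$
\mathbb En_i\le n(q_1)+T\Gamma\,\mathbb E|y(c_i)-y(q_1)|\le n(q_1)+T\Gamma s_i.
$$

Put $d_k=y(q_k)-y(q_{k+1})\ge0$. Telescoping (1) gives

$$
n(q_1)\le T\Gamma\Big(\sum_{k<H}\frac{d_k}{q_k}+\frac1{q_H}\Big).
$$

Let $c'$ be an independent copy of $c_i$. Restricting to the event $c'\le q_1$, we get

$$
s_i^2=\mathbb E\big(y(c')-y(c_i)\big)_+^2\ge\frac12\,\mathbb E\Big(\sum_{k<H}d_k\mathbf 1\{c_i\ge q_{k+1}\}\Big)^2\ge\frac14\sum_{k<H}2^{-k}d_k^2.
$$

By Cauchy–Schwarz, $\sum_{k<H}d_k/q_k\le2s_iS/\sqrt M$.

The centered conditional expectations of $f(\hat x)/\Gamma$ given the independent costs are projections onto orthogonal subspaces. Hence $\sum_is_i^2\le\operatorname{Var}(f(\hat x)/\Gamma)\le1/4$, and $\sum_is_i\le\sqrt M/2$. Summing over workers,

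$$
\mathbb E\sum_in_i\le T\Gamma\big(\sqrt M/2+S+M/q_H\big)\le3T\Gamma S.\qquad\blacksquare
$$

**Proof of Theorem 1.** For $\epsilon^2\le L\Delta/2$, draw $\theta$ uniformly from $[0,2\pi)$ and let

$$
f(x)=\frac{\epsilon^2}L\big(1+\sin(Lx/\epsilon+\theta)\big).
$$

This function is $L$-smooth with values in $[0,\Gamma]$, where $\Gamma=2\epsilon^2/L\le\Delta$. The oracle returns $\xi f'(x)/\rho$, where $\xi$ is a fresh Bernoulli variable with mean $\rho=\epsilon^2/(\epsilon^2+\sigma_L^2)$. It is unbiased with variance at most $\sigma_L^2$.

Let $E$ be the event that every $\xi$ drawn is zero. By Wald's identity, $\mathbb P(E^c)\le\rho\,\mathbb E\sum_in_i$.

Consider the run with the same costs and random coins in which every gradient is replaced by zero. That run does not involve $\theta$. Together with the variables $\xi$ it determines $E$, and on $E$ it equals the true run. So, given $E$, the phase $\theta$ is uniform and independent of $\hat x$. Hence

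$$
\mathbb Ef'(\hat x)^2\ge\frac{\epsilon^2}2\,\mathbb P(E),\qquad \mathbb Ef(\hat x)\ge\frac\Gamma2\,\mathbb P(E),
$$

with equality in both if nobody works.

(a) Take $\epsilon^2=e(S)$. Lemma 1 gives $\mathbb P(E^c)\le6ST\epsilon^4/(L\sigma_L^2)\le1/2$, so the error is at least $\epsilon^2/4$.

(b) Take $\epsilon^2=e(1)$, so that $T\Gamma\rho\le1/6$. If the others never work, any strategy of worker $i$ has expected disutility at least

$$
\frac{T\Gamma}2+\Big(c_i-\frac{T\Gamma\rho}2\Big)\mathbb En_i\ge\frac{T\Gamma}2.
$$

Doing nothing attains this value. So universal abstention is an equilibrium, and its error is $\epsilon^2/2$. $\blacksquare$

## B. Proof of the Performance of the SFA-P Algorithm

### B.1 Self-Financing SGD

**Proof of Lemma 2.** Normalize $f(x_0)=0$. The parameters satisfy $B\epsilon^2\ge8\sigma_L^2$ and $2^{J+1}\le ST\Delta$. Therefore

$$
\sigma_L^2/B_j\le\tau_j/8,\qquad J+1\le B,\qquad \sum_{j=0}^JB_j\le3B.
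$$

*One stage.* Fix $j$ and write $\tau=\tau_j$. By smoothness, a step from $x$ lowers $f$ by at least $(\|\nabla f(x)\|^2-\tau/8)/(2L)$ in conditional expectation. In epoch $r$ we have $\mathbb P(K>t)=2^r\mathbb P(K=t)$. Summing over $t$, an epoch with endpoint $z$ lowers $\mathbb Ef$ by at least

$$
\frac{2^r}{2L}\big(\mathbb E\|\nabla f(z)\|^2-\tau/8\big).
$$

Let $P_r$ be the probability that epoch $r$ is run. Let $e_r=2^rP_r$, and let $G_r=\mathbb E[\mathbf 1\{\text{epoch }r\text{ is run}\}\|\nabla f(z)\|^2]$. Markov's inequality for the test gives $\tau P_{r+1}\le G_r+P_r\tau/8$. So epoch $r$ contributes an expected decrease of at least

$$
\frac{2^r}{2L}\Big(G_r-\frac{P_r\tau}8\Big)\ge\frac{\tau}{8L}(2e_{r+1}-e_r).
$$

Since $e_0=1$, epochs $0,\dots,R$ contribute at least $\frac{\tau}{8L}\big(\sum_{r\le R+1}e_r-2\big)$. As $f$ is bounded below, $\Lambda_j=\sum_re_r$ is finite. The stage therefore ends almost surely and uses $2B_j\Lambda_j$ gradients in expectation. Fatou's lemma gives

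$$
D_j:=\mathbb E[f(z_{j+1})-f(z_j)]\ge\frac{\tau_j(\Lambda_j-2)}{8L}. \tag{2}
$$

The squared estimation error of the last test is at most the sum of those of all tests. Hence

$$
\mathbb E\|\nabla f(z_j)\|^2\le2\tau_j+2\sum_{r\ge0}2^{-r}\tau_j/8\le3\tau_j.
$$

*Stationarity.* This proves the bound for $X$. Since $\sum_j2^{j+1}\pi_j\le1$, the lottery $Y$ is well defined, and

$$
\mathbb E\|\nabla f(Y)\|^2\le2^{-J-1}G^2+3\epsilon^2+3\epsilon^2\le10\epsilon^2.
$$

*Losses.* The initial step lowers $\mathbb Ef$ by

$$
D\ge\frac{G^2-\epsilon^2/8}{2L}\ge\frac{3\cdot2^J\epsilon^2}{2L}.
$$

By (2) and $\Lambda_j\ge1$, any collection of stages raises $\mathbb Ef$ by at most $2^J\epsilon^2/(4L)$. Thus $\mathbb Ef(z_j)\le0$ for all $j$, and $\mathbb Ef(Y)\le0$.

The lottery picks a point from before stage $j$ with probability $w_j=2^{-J-1}+\sum_{j\le l<J}\pi_l$. These probabilities satisfy $2^jw_j\ge B_j/(6B)$ and $\sum_j2^jw_j\le2$. By (2),

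$$
\mathbb E[f(Y)-f(X)]=2^{-J-1}D+\sum_jw_jD_j\ge\frac{3\epsilon^2}{4L}-\frac{\epsilon^2}{2L}+\frac{\epsilon^2}{48LB}\sum_jB_j\Lambda_j.
$$

Since $N=B+2\sum_jB_j\Lambda_j$, this is at least $\epsilon^2N/(96LB)$. $\blacksquare$

### B.2 Tickets

Given a set of offered tickets, call a strategy *eager* if a worker with cost $c$ holds every offered ticket $k$ with $c\le q_k<\infty$.

**Lemma 3.** *We have $\sum_ka_k\le2$ and $\sum_ka_k/q_k=S/M$. If $M-1$ workers independently use an eager strategy and $Z$ is their centered total score, then $\mathbb Eg'(Z)\ge1/50$.*

**Proof.** By definition, $\sum_ka_k/q_k=S/M$ and $\sum_k2^{-k}a_k^2=1/M$. Cauchy–Schwarz and $\sum_k2^k\le4M$ give $\sum_ka_k\le2$.

Tickets with $q_k=\infty$ have score zero. Among the others, an eager worker lacks both $j$ and $k$ with probability at most $2^{-\max(j,k)}$. So its score has variance at most

$$
\sum_{j,k}(2^{-j/2}a_j)(2^{-k/2}a_k)\,2^{-|j-k|/2}\le\frac6M.
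$$

Thus $\mathbb E|Z|\le\sqrt6$. Since $g'(z)\ge e^{-|z|}/4$, Jensen's inequality gives $\mathbb Eg'(Z)\ge e^{-\sqrt6}/4\ge1/50$. $\blacksquare$

Because $|(\log g')'|\le1$, we also have

$$
e^{-2}\le g'(z+s)/g'(z)\le e^2\qquad\text{for }|s|\le2. \tag{3}
$$

### B.3 The Equilibrium

**Proof of Theorem 2.** Assume $G^2\ge4\epsilon^2$, since otherwise there is nothing to prove. The data are i.i.d., so the law of steps 2–4 does not depend on who pledges. Put $\gamma=\mathbb E[f(Y)-f(X)]$ and $\gamma_0=\mathbb E[f(x_0)-f(Y)]$. Both are non-negative, and $\gamma_0+\gamma\le\Delta$.

We have $\beta(\mathcal K)\ge1/2$. The assumption on $M$ gives $M\ge11$ and

$$
(1+T\Delta)2^{1-M}\le\frac{\beta_k}{4M}\qquad\text{for all }k\in\mathcal K.
$$

*The value of one ticket.* Suppose the other workers use the same eager strategy. Let $W$ be their total weight, and let $Z=\sum_{j\ne i}(a(A_j)-\bar a)$. With the convention $0/0=0$, a worker with cost $c$ who chooses $A$ gains, relative to the model $x_0$,

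$$
V(A,c)=T\,\mathbb E\big[\mathbf 1\{W+\beta(A)>0\}\big(\gamma_0+\gamma g(Z+a(A)-\bar a)\big)\big]-cN\,\mathbb E\frac{\beta(A)}{\beta(A)+W}.
$$

Adding a ticket $k\notin A$ has three effects.

First, it raises the score. By (3), this is worth between $1/8$ and $8$ times $T\gamma a_k\mathbb Eg'(Z)$.

Second, it may start the training when nobody else pledges. The number $F$ of other workers who hold all of $\mathcal K$ dominates $\mathrm{Bin}(M-1,1/2)$. So this effect is worth between $0$ and $T\Delta2^{1-M}\le\beta_k/(4M)$.

Third, it raises the worker's share of the work. If $F\ge1$, then $F/2\le W\le M-1$, and the share rises by between $\beta_kW/(1+W)^2$ and $2\beta_k/F$. On this range $W/(1+W)^2\ge0.9/M$. Also

$$
\mathbb E\big[\mathbf 1\{F\ge1\}/F\big]\le2\,\mathbb E\big[1/(1+F)\big]\le4/M.
$$

If $F=0$, the share rises by between $0$ and $1$. So the expected rise lies between $3\beta_k/(4M)$ and $9\beta_k/M$.

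Let $\omega=ST\gamma\,\mathbb Eg'(Z)/N$. Using $a_k=\beta_kq_kS/M$ and $cN\ge1$, we obtain

$$
\frac{\omega q_k}8-9c\ \le\ \frac{V(A\cup\{k\},c)-V(A,c)}{N\beta_k/M}\ \le\ 8\omega q_k-\frac c2. \tag{4}
$$

*An auxiliary game.* Allow only eager strategies, with cost $\infty$ choosing the empty set. If the others' strategy has mean score $\tilde a$, replace $Z$ by $Z+(M-1)(\bar a-\tilde a)_+$ in both $V$ and $\omega$. Inequality (4) is unaffected.

The allowed mixed strategies form a convex, weak-* compact subset of $L^\infty$. Best replies maximize $\mathbb E[\mathbf 1\{c<\infty\}V(A,c)/c]$. This functional is linear in the reply. It is jointly continuous, because the others' strategy enters only through finitely many action probabilities.

The Kakutani–Fan–Glicksberg theorem now gives a strategy that is a best reply to itself. After a change on a null set, it is optimal for every cost. There are two cases.

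- If $\tilde a\le\bar a$, the shifted $Z$ is centered. Lemmas 2 and 3 give $\omega\ge10^9/4800>72\cdot1200$. By (4), every worker with $c\le1200q_k$ holds ticket $k$. Hence $\tilde a=\bar a$.
- If $\tilde a>\bar a$, some worker with $c>1200q_k$ holds a ticket $k$ that it is allowed to drop. By (4), $8\omega q_k\ge c/2$, so $\omega>72$.

In both cases the shift is zero and $\omega>72$. By (4), adding any ticket with $c\le q_k$ is then strictly profitable. So the restriction to eager strategies does not bind, and we have an equilibrium of the true game.

*The error.* Nobody pledges with probability at most $2^{-M}$. Otherwise the choice between $X$ and $Y$ is independent of the training run. By Lemma 2, the error is at most $10\epsilon^2+2^{1-M}L\Delta\le11\epsilon^2$. $\blacksquare$

## C. Proof of the Performance of the SFA-F Algorithm

**Proof of Theorem 3.** Consider the training path when the committee is formed and no job is declined. Its law does not depend on the announcements. Let $\vartheta$ be its stopping time. For $t<\vartheta$, put

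$$
d_t=\mathbb E[f(x_t)-f(x_{t+1})\mid\mathcal F_t]\ge\frac{v_t}{4L},\qquad w_t=\max_{s\le t}\phi(v_s)<\frac14.
$$

We have $\mathbb E\sum_{t<\vartheta}d_t\le\Delta$, and $v_t$ is bounded away from zero before $\vartheta$. Hence $\mathbb E\vartheta<\infty$. By smoothness, the conditional mean of $|f(x_t)-f(x_{t+1})|$ is $\mathcal O(v_t/L)$, so the sums below converge absolutely.

*The jobs.* Suppose worker $i$ announces $\ell$ and the others are truthful. Let $Q$ be the event that the committee is formed. Let $\hat g$ be the probability used in step 3, and define

$$
P_\ell=\mathbb P(Q),\qquad R_\ell=\mathbb E[\mathbf 1_Q\,\hat g],\qquad I_t(\ell)=(1-w_t)P_\ell+w_tR_\ell.
$$

Thus $I_t(\ell)$ is the probability that the deployed model includes step $t$. The job sizes are

$$
n_t(\ell)=\frac{Td_t}{P_\ell}\sum_{k=\ell}^H\frac{I_t(k)-I_t(k+1)}{q_k}. \tag{5}
$$

By Hoeffding's inequality, the other workers alone fill the committee except with probability at most $e^{-M/10}\le e^{-4}$. Clearly $P_k\ge P_{k+1}$. By Lemma 3, (3) and $g'\le1/4$,

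$$
R_k-R_{k+1}\ge a_ke^{-2}\Big(\frac1{50}-\frac{e^{-4}}4\Big)\ge\frac{a_k}{500}.
$$

So all job sizes are non-negative, and

$$
n_t(1)\ge\frac{Td_tw_tS}{500M}\ge\frac{STv_t\phi(v_t)}{2000LM}=\frac{8\sigma_L^2}{Mv_t}+8.
$$

This covers each committee member's share of the batch.

*Incentives.* Given $\mathcal F_t$, a worker with cost $c$ who announces $\ell$ and accepts every job gains from step $t$

$$
u_t(\ell)=Td_tI_t(\ell)-cP_\ell n_t(\ell)=Td_t\Big[I_t(H+1)+\sum_{k=\ell}^H\big(I_t(k)-I_t(k+1)\big)\Big(1-\frac c{q_k}\Big)\Big].
$$

Terms with $q_k=\infty$ vanish. The truthful level $\ell^*$ collects exactly the remaining terms with $c\le q_k$, so it maximizes $u_t$. In particular $u_t(\ell^*)\ge Td_tI_t(H+1)\ge Td_t/2$.

Now let the worker announce any $\ell$ and decline jobs by any rule. Condition on $\mathcal F_t$, all announcements and the committee, which include everything the server has shown it. On $Q$, carrying out step $t$ is worth

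$$
s_t=Td_t(1-w_t+w_t\hat g)-c\,n_t(\ell).
$$

Its total gain is therefore at most $\mathbb E\sum_{t<\vartheta}\mathbf 1_Q(s_t)_+$. For each $t$ there are two cases, determined by $\mathcal F_t$.

- If $c\,n_t(\ell)\le Td_t(1-w_t)$, then $s_t\ge0$, and $\mathbb E[\mathbf 1_Q(s_t)_+\mid\mathcal F_t]=u_t(\ell)\le u_t(\ell^*)$.
- Otherwise $(s_t)_+\le Td_tw_t\le u_t(\ell^*)$.

No deviation gains more than $\mathbb E\sum_{t<\vartheta}u_t(\ell^*)$, which is the gain from announcing truthfully and accepting every job.

*The error.* The event $Q^c$ contributes at most $2L\Delta e^{-M/10}$. On $Q$, the deployed index $t^*$ is the first $t$ with $\phi(v_t)\ge U'$, where $U'$ is either $1/4$ or $\min\{U,1/4\}$. This threshold is independent of the path, so $\mathbb E\|\nabla f(x_{t^*})\|^2=\mathbb Ev_{t^*}$.

Since $\phi$ is decreasing, $v_{t^*}\le v_0=G^2$ and $\mathbb P(v_{t^*}>v)\le\mathbb P(U'\le\phi(v))\le4\phi(v)$. Hence

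$$
\mathbb Ev_{t^*}\le\int_0^{G^2}\min\{1,4\phi(v)\}\,dv=\mathcal O\Big(\sigma_L\sqrt{\frac L{ST}}+\frac{LM\log(2+T\Delta)}{ST}\Big),
$$

where we used $G^2\le2L\Delta$ and $S\le2M$. $\blacksquare$

## D. Proofs for Heterogeneous Data

**Proof of Theorem 4.** Let $m=\lfloor M/2\rfloor$ and $D=8(n+1)$. Write $x=(u_1,\dots,u_m)$ with $u_i\in\mathbb R^D$, and take $x_0=0$. Draw $\theta_1,\dots,\theta_m$ independently and uniformly from the standard basis of $\mathbb R^D$.

Let $\psi(u)=\sqrt{1+\|u\|^2}$. Let $\chi$ be a fixed smooth function of $\|u\|$ with values in $[0,1]$, equal to $1$ for $\|u\|\le1/4$ and to $0$ for $\|u\|\ge1/2$. Define

$$
f_i(x)=\psi(u_i-\theta_i)-\psi(u_i)+8\chi(u_i-\theta_i)\qquad(i\le m),
$$

$$
f_j(x)=\frac1{M-m}\sum_{i\le m}\big[\psi(u_i)-8\chi(u_i-\theta_i)\big]\qquad(j>m).
$$

Then $f=\frac1M\sum_{i\le m}\psi(u_i-\theta_i)$ is convex, and $f(0)-\inf f\le1$. All local gradients and Hessians have norm at most an absolute constant $C$.

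Suppose worker $i\le m$ does no work. Consider the run in which the term $\chi(u_i-\theta_i)$ is deleted from the other workers' losses. That run is independent of $\theta_i$. Its queries and output are at most $n+1$ points, and the $i$-th block of each lies within $1/2$ of at most one basis vector. With probability at least $7/8$, none lies within $1/2$ of $\theta_i$, and then the true run is identical.

Since $\psi$ is $1$-Lipschitz, abstaining therefore guarantees $\mathbb Ef_i(\hat x)\le1+8/8=2$. Every equilibrium must do at least as well for worker $i$.

On the other hand, $f_i\ge-1+8\cdot\mathbf 1\{\|u_i-\theta_i\|\le1/4\}$. So in equilibrium $\mathbb P(\|\hat u_i-\theta_i\|\le1/4)\le3/8$. Outside this event, $\|\nabla\psi(\hat u_i-\theta_i)\|^2\ge1/17$. Hence

$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\frac58\cdot\frac m{17M^2}\ge\frac1{82M}.
$$

Finally, replace each loss $f_j(x)$ by $\frac{C\zeta^2}Lf_j\big(\frac{Lx}{C\zeta}\big)$, where $\zeta^2=\min\{\sigma_G^2/(4C^2),\ L\Delta/C\}$. Assumptions 1–2 then hold, the argument is unchanged, and the error is multiplied by $\zeta^2$. $\blacksquare$

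**Proof of Theorem 5.** Existence follows from the fixed-point argument of Appendix B.3, applied to strategy profiles with two actions per worker.

We use Theorem 4.7 of Bottou et al. (2018). Consider an $L$-smooth, $\mu$-strongly convex objective with initial gap at most $\Delta$ and unbiased gradients of variance at most $\sigma_L^2$. Then $n$ SGD steps with suitable step sizes of order $1/t$ leave an expected gap of at most $\nu/n$, where $\nu=\nu(L,\mu,\sigma_L,\Delta)$.

For a set $P$ of pledging workers, let $F_P=\sum_{j\in P}f_j$ and let $x_P$ be the output. With $\delta=M\nu/n$, we have

$$
\mathbb E[F_P(x_P)-\min F_P]\le\delta,\qquad \mathbb E\|\nabla F_P(x_P)\|^2\le2ML\delta.
$$

Both bounds are trivial when $P$ is empty. For $i\notin P$, write $P+i=P\cup\{i\}$. Then

$$
\begin{aligned}
\mathbb E[f_i(x_P)-f_i(x_{P+i})]
&=\mathbb E[F_{P+i}(x_P)-F_{P+i}(x_{P+i})]+\mathbb E[F_P(x_{P+i})-F_P(x_P)]\\
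&\ge\frac{\mathbb E\|\nabla F_{P+i}(x_P)\|^2}{2ML}-2\delta.
\end{aligned}
$$

Worker $i$ abstains only if the left side, averaged over the others' pledges, is at most $c_in/T$. Its decision is independent of theirs. So for the random equilibrium set $P$,

$$
\mathbb E\big[\mathbf 1\{i\notin P\}\|\nabla F_{P+i}(x_P)\|^2\big]\le2ML\Big(2\delta+\frac{n\,\mathbb Ec_i}T\Big).
$$

Finally, $M\nabla f=\nabla F_P+\sum_{i\notin P}(\nabla F_{P+i}-\nabla F_P)$, which gives

$$
\|\nabla f\|^2\le2\|\nabla F_P\|^2+\frac2M\sum_{i\notin P}\|\nabla F_{P+i}\|^2.
$$

Evaluating at $x_P$ and taking expectations bounds the error by $12ML\delta+4MLn\,\mathbb Ec_i/T$. $\blacksquare$
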